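# Accuracy of Algorithms for Parsing the DOP Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodman (1996a) parses the Data-Oriented Parsing (DOP) model by maximizing the expected number of correct constituents, in place of Bod's most probable parse. We ask which method gives the right answer on a new sentence when training data is plentiful. Since the DOP estimator is known to be inconsistent, one would expect neither to. We show otherwise for a broad class of latent-annotation grammars whose trees have an infinite expected number of subtrees. On such data the model loses almost all of its probability to infinite derivations, yet what remains converges to the true distribution after renormalization. When a long sentence is met for the first time, the Maximum Constituents Parse asymptotically gets as large a fraction of constituents right as a parser that knows the true grammar. The most probable parse instead resembles a random draw from the true parses. Under a mild ambiguity condition, its chance of being exactly right is exponentially smaller than the best possible. On a simple grammar, it loses to the Maximum Constituents Parse by an exponential factor even on exact match.

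## 1 Introduction

There is an old disagreement about how the DOP model should be parsed. Bod (1993) sought the most probable parse and estimated it by sampling. Goodman (1996a) gave a polynomial time algorithm for a different tree, the Maximum Constituents Parse. He expected it to do better on constituents and worse on exact match, and argued from experience with probabilistic context-free grammars (PCFGs) that the difference would be small. Bod (1996) replied that a parser returning this tree is not a DOP parser at all.

Each method is optimal for its own criterion if the model's probabilities are correct. But they are not correct in general, even with unlimited data (Johnson, 2002). We therefore compare the two methods against the distribution that actually produced the corpus.

In this paper, we first identify the property of the data that governs the model's behavior: whether the expected number of subtrees in a tree is infinite. Modest amounts of recursion make it so. We show that in this case the model's total probability tends to zero, and that its parse probabilities for any fixed sentence tend to the true ones. This much is achieved by memorization. Next, we consider a sentence that has never been seen. The model then takes a vote among training trees that differ from the sentence in one small constituent. A separate vote on each constituent is asymptotically optimal. A vote on whole trees is not, because it selects what is essentially the parse of one voter. Finally, we compute both error rates on a simple grammar.

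To our knowledge, this is the first optimality guarantee for the unmodified DOP model on unseen sentences, and the first proof that the two methods differ in asymptotic accuracy.

## 2 Previous Research

The DOP model is due to Scha (1990) and Bod (1993). We use Goodman's setting, in which trees are binary, with non-terminals at internal nodes and terminals at leaves. A tree $t$ has $|t|$ leaves and $|t|-1$ constituents. We write $t_v$ for the complete tree below node $v$, $t\setminus v$ for the result of replacing $t_v$ by a substitution site, and $t[v\leftarrow s]$ for the result of replacing it by $s$.

A *fragment* headed by $v$ (Goodman's "subtree") is obtained from $t_v$ by turning some non-terminal nodes below $v$ into substitution sites. Let $Z(t)$ be one plus the number of fragments headed by the root, with $Z=1$ for a terminal. If the root has children $t_1,t_2$, Goodman's recursion for counting fragments reads

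$$Z(t)=1+Z(t_1)Z(t_2).$$

Let $a_A$ be the number of occurrences of fragments headed by $A$ in a corpus of $N$ trees. The model gives each such fragment its count divided by $a_A$. The probability $D(t)$ of a tree is the sum, over its derivations, of the products of these numbers. Let $D(w)$ be the total over the parses of a sentence $w$, and let $D(t\mid w)=D(t)/D(w)$.

The *most probable parse* maximizes $D(t\mid w)$. Finding it is NP-hard for stochastic tree substitution grammars (Sima'an, 1996). For a labelled span $b$, let $\hat g(b)$ be the probability under $D(\cdot\mid w)$ that $b$ is a constituent. The *Maximum Constituents Parse* maximizes $\sum_{b\in t}\hat g(b)$ over all labelled binary bracketings (Goodman, 1996a; 1996b). A third option is the tree of the *most probable derivation*.

Bonnema et al. (1999) observed that large trees receive too much weight. Johnson (2002) proved the estimator inconsistent, using a distribution on finitely many trees. Later work studied which estimators can be consistent (Prescher et al., 2004; Zuidema, 2006) and proposed new ones (Nguyen, 2004; Zollmann and Sima'an, 2005). Bod (2000) proposed preferring the shortest derivation, a preference that we will see arise by itself. Bansal and Klein (2010) found that a reweighted version of Goodman's grammar is competitive with latent-variable parsers.

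We borrow the rescaling of a branching process (Kennedy, 1975) and the law of large numbers for its complete subtrees (Aldous, 1991), and prove the versions we need. Cai and Janson (2018) study fragment counts in random trees of a given size. Our comparison of the two methods parallels that of Cover and Hart (1967) between the Bayes rule and the nearest neighbor rule.

## 3 Model of the Training Data

Training trees are drawn independently from a *source*, a PCFG with latent annotations (Matsuzaki et al., 2005). It has finitely many *states*, each carrying a non-terminal label. Its rules are $q\to xy$, where $x,y$ are states or terminals. The corpus shows only the labels. The start state is the only state labelled $S$ and occurs on no right hand side. We call the other states and labels *inner*. We assume the following throughout.

- **(A1)** If a rule has positive probability, so does every rule obtained by changing its states to others with the same labels.
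- **(A2)** Every inner state can be reached from every state, some inner state has a rule with two states on the right, and the expected size of a tree is finite.
- **(A3)** Some inner state derives two different strings of the same length.

An ordinary PCFG has one state per label, so it satisfies (A1). By (A2), the source is a subcritical branching process with bounded offspring, so tree size has an exponential tail. Also by (A2), each inner state $q$ derives a string consisting of terminals and exactly two copies of $q$. We call this *doubling*.

We write $P$ for the source distribution and consider only trees and fragments that can occur. Let $P_q(f)$ be the probability that a tree grown from $q$ begins with the unannotated fragment $f$. Let $e_q$ be the expected number of nodes in state $q$. The expected number of occurrences of $f$ in a source tree is

$$\mu(f)=\sum_q e_qP_q(f).$$

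By (A1), changing $q$ to another state with the same label changes $P_q(f)$ by a bounded factor, since only the first rule is affected. Now substitute $f'$ at a site of $f$. Given $f$, the probability of continuing with $f'$ is an average of the numbers $P_q(f')$. So there is a constant $\Lambda$ such that, whenever $t$ is derived from $f_0,\dots,f_k$,

$$\prod_{i=0}^k\mu(f_i)\le\Lambda^kP(t).\tag{1}$$

We call the source **heavy** if the expected number of fragments in a tree is infinite. This is easy to arrange. In an ordinary PCFG, the expected number $m_A$ of fragments headed by an $A$ node satisfies

$$m_A=\sum_{B,C}p(A\to BC)(1+m_B)(1+m_C),$$

with $m=0$ for terminals. Suppose that $NP\to NP\ PP$ has probability at least $1/8$, and that $PP\to IN\ NP$ has probability at least $4/5$. Then

$$m_{NP}\ge\tfrac18(1+m_{NP})\left(2+\tfrac45m_{NP}\right)+\tfrac78,$$

which has no real solution. These two rules make the source heavy, whatever the other rules are.

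Below, $c$ and $C$ are positive constants that may depend on the source and on parameters held fixed. The symbols $o_p$ and $O_p$ denote orders in probability.

## 4 Total Probability of the DOP Model

Goodman (1996a, Section 3) takes the probabilities of the model's trees to sum to 1. This holds for a PCFG estimated by relative frequency (Chi and Geman, 1998), but it can fail for DOP. Consider a corpus consisting of one complete binary tree with eight leaves, all internal nodes having the same label. It has 37 fragments, and the total probability of finite trees is the least nonnegative solution of

$$37x=\bigl(x+(1+x)^2\bigr)^2+2(1+x)^2+4,$$

which is about $0.314$. Goodman's reduction to a PCFG is unharmed, since it matches derivations one to one. For heavy sources, the loss of probability becomes total.

**Lemma 1.** *There is an $\alpha\in(0,\infty)$ such that $P_q(Z\ge x)=x^{-\alpha+o(1)}$ for all inner $q$. The source is heavy if and only if $\alpha<1$. In that case, $a_A=N^{1/\alpha+o_p(1)}$ for every label $A$.*

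*Proof.* If neither of the nodes $u,v$ is an ancestor of the other, then $Z(t)\ge Z(t_u)Z(t_v)$. Doubling therefore gives

$$P_q(Z\ge xy)\ge c\,P_q(Z\ge x)P_q(Z\ge y),\qquad E_qZ^\theta\ge c\,(E_qZ^\theta)^2.$$

The first inequality and Fekete's lemma give a finite exponent $\alpha$. It is positive because $Z(t)\le2^{|t|}$, and it is common to the inner states because they derive one another.

Thus $E_qZ^\theta$ is finite for $\theta<\alpha$ and infinite for $\theta>\alpha$. At $\theta=\alpha$ it is finite, by monotone convergence, since the second inequality bounds it by $1/c$ for every $\theta<\alpha$. The same holds for the start state, by the recursion for $Z$. The expected number of fragments is $\sum_qe_q(E_qZ-1)$, which is therefore infinite exactly when $\alpha<1$.

For $\theta<\alpha<1$, subadditivity of $x^\theta$ gives $Ea_A^\theta\le N\sum_qe_qE_qZ^\theta=O(N)$. This is the upper bound on $a_A$. For small $\delta>0$, each training tree has an $A$ node with $Z\ge N^{1/\alpha-\delta}$ with probability at least $N^{-1+\alpha\delta+o(1)}$. With probability tending to 1 some tree has one, which is the lower bound. ∎

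**Theorem 1.** *For a heavy source,*

$$\sum_tD(t)=(1+o_p(1))\frac N{a_S}=N^{1-1/\alpha+o_p(1)}.$$

*After division by this total, $D$ converges to $P$ in total variation, in probability. In particular, $D(\cdot\mid w)\to P(\cdot\mid w)$ for every fixed sentence $w$ of the source.*

*Proof.* The longest training sentence has length $h=O_p(\log N)$. Let $\theta$ be the maximum, over inner labels $A$, of the number of $A$ nodes divided by $a_A$. Lemma 1 gives $\theta h\to0$, so we may assume $(1+2\theta)^h\le2$.

We claim that the finite derivations from each inner label have total probability at most $2\theta$. The proof is by induction on a bound for their depth. A fragment at a given node is determined by its set of sites. Summing over these sets bounds the total at the next depth by $\theta(1+2\theta)^h\le2\theta$, proving the claim.

The same sum at $S$ gives $\sum_tD(t)\le(N/a_S)(1+2\theta)^h$. On the other hand, the derivation with one fragment shows that $D(t)$ is at least the count of $t$ divided by $a_S$. This proves the estimate of the total. It also shows that the renormalized model is everywhere at least $1-o_p(1)$ times the empirical distribution. The empirical distribution converges to $P$ in total variation. ∎

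Heaviness matters here. For an ordinary PCFG that is not heavy, the law of large numbers shows that the probability of a fragment $f$ headed by $A$ tends to $P_A(f)/m_A$. Summing over the sets of nodes at which $t$ can be cut gives

$$D(t)\to\frac{P(t)}{m_S}\prod_{v\ne\text{root}}\left(1+\frac1{m_{\text{label}(v)}}\right).$$

The product distorts the odds between parses that use different labels. This is a bias of the kind Johnson found.

## 5 Results for New Sentences

To test generalization, we parse a sentence at its **first encounter**. Draw $W$ from the source conditioned on having length $n$. Independently, read a stream of source trees until one has yield $W$. That tree is the correct parse, and the trees before it form the corpus. We let $n$ tend to infinity through the lengths that occur.

Given $W$ and the corpus, the correct parse has distribution $P(\cdot\mid W)$. Let $g(b)$ be the probability that it contains $b$. A guess $t$ then has $\sum_{b\in t}g(b)$ correct constituents on average, and is exactly right with probability $P(t\mid W)$.

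**Theorem 2.** *For a heavy source, the following hold at the first encounter.*

1. *We have $\sum_b|\hat g(b)-g(b)|=o_p(n)$. The expected number of correct constituents in the Maximum Constituents Parse is within $o_p(n)$ of the best possible.*
2. *Let $\hat t$ be the most probable parse, or the tree of the most probable derivation. Every fixed tree occurs as a complete subtree of $\hat t$ as often as it does in a random draw from $P(\cdot\mid W)$, up to $o_p(n)$.*
3. *Suppose that two trees $s,s'$ have the same inner root label and the same yield, and that $P_q(s)>P_q(s')$ for every state $q$ with that label. Then, with probability tending to 1,*
$$P(\hat t\mid W)\le e^{-cn}\max_tP(t\mid W).$$
4. *If two distinct trees have the same inner root label and the same yield, then the total variation distance between $D(\cdot\mid W)$ and $P(\cdot\mid W)$ tends to 1 in probability.*

Thus the model can be almost entirely wrong about whole trees while being right about constituents.

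For an example, fix $\frac12<p<1$ and take the grammar

$$\begin{array}{llll}
X\to\mathtt l\,U&(p/3)&\quad U\to Y\,\mathtt r&(1)\\
X\to V\,\mathtt r&((1-p)/3)&\quad V\to\mathtt l\,Y&(1)\\
X\to\mathtt x\,\mathtt x&(2/3)&\quad Y\to X\,X&(1)
\end{array}$$

where $S$ has the same rules as $X$. It satisfies (A1)–(A3). It is heavy, since $m_X=\frac43+\frac13(1+m_X)^2$ has no real solution. A sentence of length $4k+2$ contains $k$ phrases $\mathtt l\,Y\,\mathtt r$. Each is independently bracketed with $U$, with probability $p$, or with $V$. There is no other ambiguity. Table 1, proved in Section 8, gives the results.

| Parser | Expected wrong constituents | Probability of exact match |
|---|---|---|
| Best possible | $(1-p)k$ | $p^k$ |
| Maximum Constituents Parse | $(1-p)k$ | $p^k$ |
| Most probable parse | $2p(1-p)k$ | $\bigl(p^p(1-p)^{1-p}\bigr)^k$ |
| Either method, at the second encounter | $2p(1-p)k$ | $\bigl(p^p(1-p)^{1-p}\bigr)^k$ |

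*Table 1: Accuracy given the corpus and the sentence, up to terms $o_p(k)$ and factors $e^{o_p(k)}$ respectively.*

For $p=0.9$, the two methods misresolve 10% and 18% of the ambiguities. Their chances of exact match are about $0.9^k$ and $0.72^k$. Notice also the last line: the Maximum Constituents Parse becomes worse once the sentence has been seen, because it then copies the stored tree.

## 6 Analysis of Long Sentences

We first need some facts about the source alone.

**Lemma 2.** *There are numbers $\lambda(s)>0$, indexed by trees with inner root label and summing to 1, with the following property. Fix $s$ and $\delta>0$, and condition a source tree on having length $n$. Except with probability $e^{-cn}$, for large $n$:*

- *the number of occurrences of $s$ as a complete subtree is within $\delta n$ of $\lambda(s)n$;*
- *every window of $\delta n$ consecutive words contains the yield of $s$.*

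*Proof.* **Rescaling.** Let $G_q(z)=E_qz^{|T|}$, and let $G_x(z)=z$ for a terminal $x$. By (A2), the inner states share a radius of convergence $\rho$. Doubling gives $G_q(z)\ge cz^jG_q(z)^2$, coefficient by coefficient, for some fixed $j$. Hence $\rho$ and $G_q(\rho)$ are finite.

The same inequality and Fekete's lemma give $P_q(|T|=n)=\rho^{-n+o(n)}$ for all large $n$ in the residue class containing the lengths derived by $q$. By (A2), the modulus of this class is the same for all inner states. The lower bound therefore extends to $S$ at every length that occurs: if its first rule has two states on the right, give one of them a shortest tree.

Define a new grammar by

$$p^*(q\to xy)=p(q\to xy)\,G_x(\rho)G_y(\rho)/G_q(\rho).$$

It gives a tree the probability $P_q^*(t)=P_q(t)\rho^{|t|}/G_q(\rho)$. So it generates finite trees with probability 1, it agrees with $P$ given the length, and $P^*(|T|=n)\ge e^{-o(n)}$. It therefore suffices to show that, under $P^*$, each failure occurs together with $|T|=n$ with exponentially small probability.

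The mean offspring matrix $M$ of the inner states under $P^*$ is irreducible. Its spectral radius is at most 1, because trees are finite. It is not less than 1, because length has no exponential tail under $P^*$. Let $\pi$ be its positive left eigenvector, normalized to sum to 1, and put $\lambda(s)=\sum_q\pi_qP_q^*(s)$.

**Counts.** Consider the first $n-1$ steps of the leftmost derivation. The number of uses of a rule $r$, minus $p^*(r)$ times the number of expansions of its left hand side, is a martingale with bounded increments. By Azuma's inequality, all these differences are at most $\delta'n$ in size, except with exponentially small probability.

When $|T|=n$, the vector $\nu$ of inner state counts then satisfies $\nu=\nu M+O(\delta'n)$ and has sum $n-2$. Thus $\nu/n$ is as close to $\pi$ as we wish when $\delta'$ is small.

A complete annotated subtree is a consecutive block $r_1\cdots r_m$ of the derivation. After $r_1\cdots r_i$ with $i<m$, the next state expanded is necessarily the left hand side of $r_{i+1}$. So the count of $r_1\cdots r_{i+1}$, minus $p^*(r_{i+1})$ times the count of $r_1\cdots r_i$, is again controlled by a martingale with bounded increments. Induction on $i$, followed by summation over the annotations of $s$, proves the first claim.

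**Windows.** For each state $q$, fix a tree $s_q$ grown from $q$ that contains $s$. Let $L$ bound the sizes of these trees. At any step, the state $q$ being expanded produces $s_q$ with probability at least $c$, and this is decided within $L$ steps. Except with exponentially small probability, every $\delta'n$ consecutive steps therefore start such a tree. The same holds for the rightmost derivation.

In a window of $m$ words, the lowest common ancestors of adjacent words are $m-1$ distinct nodes. Only one of them is an ancestor of both end words. So, in one of the two derivation orders, at least $(m-2)/2$ nodes are expanded between the two end words. With $m$ linear in $n$ and $\delta'$ small, one of the nodes expanded there produces some $s_q$. Its yield lies within $L$ words of the window. Applying this to windows shortened by $L$ at both ends proves the second claim. ∎

Call a sequence of sentences $w=w_n$, of length $n$, **typical** if it has two properties.

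- **(T1)** For every $s$ and $\delta>0$, the parses in which the count of $s$ differs from $\lambda(s)n$ by more than $\delta n$ have probability $o(1/n)$ given $w$.
- **(T2)** For every $K$, the longest stretch of $w$ with a period at most $K$ has length $o(n)$.

Random sentences are typical. For each fixed $s$ and $\delta$, Lemma 2 and Markov's inequality bound the probability in (T1) by $n^{-2}$, for all sentences outside a set of vanishing probability.

For (T2), doubling and (A3) show that an inner state derives arbitrarily many strings of a common length. Only boundedly many strings of a given length have a period at most $K$. Hence some tree $s$ has a yield with no such period, and we apply the second claim of Lemma 2 to it.

By imposing more of these countably many conditions as $n$ grows, we obtain sets of sentences, of probability tending to 1 given the length, from which every sequence is typical.

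Put $\delta_L=\sum_{|s|>L}\lambda(s)$, which tends to 0 as $L$ grows. By (T1), a random parse of a typical sentence has $(\delta_L+o_p(1))n$ constituents longer than $L$.

**Lemma 3.** *For trees $s,s'$ with the same inner root label, let*

$$\Phi_{s,s'}(t)=\sum_{v:\,t_v=s}\frac{P(t[v\leftarrow s'])}{P(t)}.$$

*There is a constant $\kappa(s,s')>0$ such that $\Phi_{s,s'}(T)/n\to\kappa(s,s')$ in mean when $T$ is drawn from $P(\cdot\mid w)$ and $w$ is typical.*

*Proof.* Each term lies between two positive constants, because it is a ratio of two averages, of $P_q(s')$ and of $P_q(s)$. We show that it is nearly determined by a bounded neighborhood of $v$.

Let $u$ be the ancestor $d$ levels above $v$, and suppose that $u$ is not the root. Then

$$P(t)=\mathbf o\,M_1\cdots M_d\,\mathbf i(s).$$

Here $\mathbf o$ is the outside vector at $u$, and $\mathbf i(s)=(P_q(s))_q$. The matrix $M_j$ describes one step of the path from $u$ to $v$, summed over the annotations of the sibling tree. The formula for $t[v\leftarrow s']$ differs only in having $\mathbf i(s')$.

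By (A1), the entries of each $M_j$ are positive and within a fixed factor of one another. Birkhoff's theorem says that such matrices have images of uniformly bounded diameter in Hilbert's projective metric, and contract that metric by a uniform factor $\theta<1$ (Seneta, 1981, Chapter 3). Replacing $\mathbf o$ by a vector of ones therefore changes the term by $O(\theta^d)$. The new term depends only on $t_u$ and the position of $v$ in it.

Discard the nodes $v$ for which $u$ does not exist, is the root, or has more than $L$ leaves. There are at most $2^{d+1}(\delta_L+o_p(1))n$ of them. The sum of the remaining new terms is a fixed finite linear combination of subtree counts. After division by $n$, it converges by (T1).

Choosing first $d$ and then $L$ large shows that $\Phi_{s,s'}/n$ converges in probability to a constant. The constant is positive because $\lambda(s)>0$. Convergence in mean follows from boundedness. ∎

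## 7 Analysis of Derivations

We now determine which derivations the model uses for a new sentence.

**Proposition 4.** *Let the source be heavy and $w$ typical. Fix $\eta>0$, and suppose that $\eta\le NP(w)\le1/\eta$. Let $E$ be any set of parses of $w$, chosen independently of the corpus. Conditional on $w$ being absent from the corpus:*

- *(a) $D(E\mid w)-P(E\mid w)\to0$ in probability.*
- *(b) For every $\delta>0$ there is a $C$ such that, with probability at least $1-\delta$ for large $n$, at most $Cn$ derivations account for a fraction $1-\delta$ of $D(w)$.*
- *(c) If $P(E\mid w)=o(1/n)$, then $D(E\mid w)=o_p(1/n)$.*

*Conditional instead on $w$ occurring exactly once, with parse $t$:*

- *(d) $D(t\mid w)\to1$ in probability.*

*Proof.* Both conditioning events have probability bounded below. We may therefore prove our estimates for an unconditioned corpus, and lose only a constant factor in probabilities and in expectations of nonnegative quantities.

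Let $\hat\mu(f)$ be the count of $f$ divided by $N$, and let $\varepsilon_A=N/a_A$. A fragment headed by $A$ has probability $\varepsilon_A\hat\mu(f)$. Every derivation has exactly one factor $\varepsilon_S$, which we drop. We call what remains its *weight*.

Let $\varepsilon$ be the largest inner $\varepsilon_A$. Since $P(w)\le Ce^{-cn}$, the corpus is exponentially large in $n$. By Lemma 1, $\varepsilon\le e^{-cn}$ with probability tending to 1.

**Three or more fragments.** The *outline* of a derivation is the set of labelled spans at which it substitutes. For large $n$ there are at most $n^3$ labelled spans, so there are at most $n^{3k}$ outlines with $k$ substitutions.

An outline fixes the *form* of each fragment, meaning its root label and its frontier string. At most $n^{3(j+1)}$ forms with $j$ sites can arise for $w$. Extend $\mu$ and $\hat\mu$ to forms by summing over fragments. By Markov's inequality and a union bound, all these forms $\beta$ satisfy

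$$\hat\mu(\beta)\le n^{4(j+1)}\mu(\beta),$$

except with probability at most $\sum_{j\ge0}n^{-(j+1)}=o(1)$.

For an outline with $k$ substitutions, the numbers $j+1$ sum to $2k+1$. Different derivations with this outline give different parses, so (1) gives $\prod_i\mu(\beta_i)\le\Lambda^kP(w)$. Thus, with probability tending to 1, the total weight of derivations with $k\ge2$ is at most

$$\sum_{k\ge2}n^{3k}\,\varepsilon^k\,n^{4(2k+1)}\Lambda^kP(w)=O(\varepsilon^2n^{26})P(w)=o(\varepsilon P(w)).\tag{2}$$

**Two fragments: an upper bound.** Such a derivation is a pair $(t,v)$. If $v$ has label $A$, its weight is $\varepsilon_A\hat\mu(t\setminus v)\hat\mu(t_v)$. For any fixed set $H$ of these derivations of $w$, we claim that

$$\mathbb E\sum_{(t,v)\in H}\hat\mu(t\setminus v)\hat\mu(t_v)\le\Lambda\sum_{(t,v)\in H}P(t)+o(P(w)).\tag{3}$$

Occurrences in two different training trees contribute at most the first term, by independence and (1). Suppose that both fragments occur in one training tree $T'$. One of them contains at least $n/2$ words, so $|T'|\ge n/2$. The two occurrences, and hence the derivation, are determined by two nodes of $T'$. These terms contribute at most

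$$N^{-1}\,\mathbb E\bigl[|T'|^2;\ |T'|\ge n/2\bigr]=o(1/N)=o(P(w)),$$

which proves (3).

**Two fragments: discarding large edits.** Fix an inner label $A$ and a bound $K$. Let $Y_A(E)$ be the sum of $\hat\mu(t\setminus v)\hat\mu(t_v)$ over $t\in E$ and nodes $v$ labelled $A$. Expand $\hat\mu(t\setminus v)$ as a sum over the training trees that begin with $t\setminus v$. Each term replaces some subtree $s'$ of a training tree by $s=t_v$. Call the term *small* if $|s|\le K$ and $|s'|\le K$.

By (3) and (T1), the terms with $|s|>K$ have expected total at most $(\Lambda\delta_K+o(1))nP(w)$.

There are finitely many trees with $|s|\le K$, and for them $\hat\mu(s)=(1+o_p(1))\mu(s)$. After replacing $\hat\mu(s)$ by $\mu(s)$, the terms with $|s|\le K<|s'|$ have expected total at most $\Lambda nP(w)\max_qP_q(|T|>K)$, by (1).

So the terms that are not small total at most $(1+o_p(1))R_A\,nP(w)$, where $R_A\ge0$ and

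$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb ER_A=0.\tag{4}$$

**Two fragments: the small terms.** If $w$ is absent from the corpus, then $s$ and $s'$ have different yields in every term. The small terms therefore total $(1+o_p(1))X_A(E)$, where

$$X_A(E)=\frac1N\sum_{i=1}^N\xi(T_i).$$

Here $\xi(T')$ is the sum of $\mu(s)$ over the pairs $(u,s)$ such that $T'[u\leftarrow s]\in E$ and the trees $s,T'_u$ have label $A$, length at most $K$, and different yields.

Let $(s,s')$ range over pairs of trees with these three properties. Lemma 3 gives, uniformly in $E$,

$$\mathbb E\xi=\sum_{t\in E}P(t)\sum_{s,s'}\mu(s)\Phi_{s,s'}(t)=nP(w)\bigl(\kappa_AP(E\mid w)+o(1)\bigr),$$

where $\kappa_A=\sum_{s,s'}\mu(s)\kappa(s,s')$. This number is nondecreasing in $K$. So there is a $\kappa_0>0$ with $\kappa_A\ge\kappa_0$ for all $A$ and all large $K$.

To bound the variance, we show that $\xi=o(n)$ uniformly. If $\xi(T')>0$, the yield $w'$ of $T'$ differs from $w$ and has length $n+d$ with $|d|<K$. Suppose that two contributing nodes start at positions $i$ and $i'\ge i+K$. The later node shows that $w_m=w'_m$ for $m<i'$. The earlier one shows that $w_m=w'_{m+d}$ for $m\ge i+K$.

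If $d=0$, these equations give $w=w'$, which is impossible. Otherwise, $w$ has a stretch of length at least $i'-i-2K$ with period $|d|$, so $i'-i=o(n)$ by (T2). At most $K$ nodes of length at most $K$ start at any position, and each contributes a bounded amount. Thus $\xi=o(n)$.

It follows that

$$\operatorname{Var}X_A(E)\le\frac{o(n)\,\mathbb E\xi}{N}=o\bigl(n^2P(w)^2\bigr).$$

By Chebyshev's inequality,

$$X_A(E)=nP(w)\bigl(\kappa_AP(E\mid w)+o_p(1)\bigr).\tag{5}$$

**Combining the estimates.** If $w$ is absent, no derivation has just one fragment. Divide all weights by

$$nP(w)\sum_A\varepsilon_A\kappa_A,$$

which is at least $\kappa_0\varepsilon nP(w)$. By (2) and (5), the weight of $E$ becomes $P(E\mid w)+o_p(1)$, plus a nonnegative error of at most $(1+o_p(1))\sum_AR_A/\kappa_0$. This does not require the $\varepsilon_A$ to be independent of the counts. Apply the estimate to $E$ and to the set of all parses, and let $K$ grow. By (4), this proves (a).

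For (b), choose $K$ large enough that the small terms carry a fraction $1-\delta$ of the weight, with probability at least $1-\delta/2$. Each small term adds at least $c/N$ to some $X_A$. By (5), with probability tending to 1 there are at most $O(NnP(w))=O(n)$ such terms.

For (c), equations (2) and (3) bound the weight of $E$ by $o_p(\varepsilon P(w))$. By (5), the total weight is at least $\kappa_0\varepsilon nP(w)/2$ with probability tending to 1.

For (d), the derivation of $t$ with one fragment has weight $1/N\ge\eta P(w)$. By (2) and (3), all other derivations together have weight $O_p(\varepsilon nP(w))=o_p(P(w))$. ∎

## 8 Comparison of the Parsing Algorithms

We can now prove Theorem 2. By Section 6, we may take $W=w$ to be typical. At the first encounter, $N$ is geometric with parameter $P(w)$. So $\eta\le NP(w)\le1/\eta$ with probability $1-O(\eta)-o(1)$. Given $N$, the corpus is an independent sample conditioned on the absence of $w$. Proposition 4 holds for all sequences of choices of $N$ and $E$, hence uniformly in those choices. We apply it and then let $\eta$ tend to 0.

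**Part 1.** There are $O(Ln)$ labelled spans of length at most $L$. By Proposition 4(a), the expectation of $|\hat g(b)-g(b)|$ tends to 0 uniformly in $b$. These spans therefore contribute $o_p(n)$ in total.

The longer spans have total $g$ equal to $(\delta_L+o(1))n$. Both $g$ and $\hat g$ sum to $n-1$ over all spans, so the longer spans have total $\hat g$ equal to $(\delta_L+o_p(1))n$. Letting $L$ grow proves the first statement. A bracketing that maximizes $\sum_{b\in t}\hat g(b)$ comes within $\sum_b|\hat g(b)-g(b)|$ of maximizing $\sum_{b\in t}g(b)$, which proves the second.

**Part 2.** By Proposition 4(b), with probability as close to 1 as we wish, some derivation accounts for a fraction $c/n$ of $D(w)$. Then $D(\hat t\mid w)\ge c/n$ for either choice of $\hat t$. Proposition 4(c) now gives the following.

> (∗) If $E$ is chosen independently of the corpus and $P(E\mid w)=o(1/n)$, then $\hat t\notin E$ with probability tending to 1.

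Applying (∗) to the sets in (T1) shows that $\hat t$ contains $(\lambda(s)+o_p(1))n$ copies of each $s$. By (T1), so does a random parse.

**Part 3.** By Part 2, with probability tending to 1, $\hat t$ contains at least $\lambda(s')n/2$ copies of $s'$. These copies are disjoint. Replacing one by $s$ preserves the sentence and multiplies the true probability by at least $\min_qP_q(s)/P_q(s')>1$. Replacing them all gives an exponentially more probable parse.

**Part 4.** Let $s,s'$ be the two trees. Suppose that a parse $t$ contains $m$ copies of $s$. Replacing any $j$ of them by $s'$ gives a parse of probability at least $c^jP(t)$, and different choices give different parses. Hence $P(t\mid w)\le(1+c)^{-m}$.

By (T1), $m\ge\lambda(s)n/2$ outside a set of parses of conditional probability $o(1)$. So every set of $Cn$ parses has true conditional probability $o(1)$, uniformly in the set. By Proposition 4(b), some such set carries almost all of $D(\cdot\mid w)$. This completes the proof of Theorem 2. ∎

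It remains to verify Table 1. A parse that chooses $V$ exactly $j$ times has

$$(1-p)(k-j)+pj$$

expected wrong constituents, and is exactly right with probability $p^{k-j}(1-p)^j$. The best choice is $j=0$.

The Maximum Constituents Parse is one of the $2^k$ grammatical parses. Indeed, their shared constituents have $\hat g=1$, and the only other spans with positive $\hat g$ form $k$ crossing pairs, one $U$ and one $V$ in each. Part 1 of Theorem 2 then forces $j=o_p(k)$.

Under $P(\cdot\mid w)$, the number $j$ is binomial. By (∗) and the binomial tail bound, the most probable parse has $j=(1-p)k+o_p(k)$.

At the second encounter, $NP(w)$ is again bounded above and below in probability. Given $N$, the corpus is conditioned on containing $w$ exactly once. By Proposition 4(d), the stored tree has conditional probability above $1/2$, so both methods return it. That tree is a draw from $P(\cdot\mid w)$, so again $j=(1-p)k+o_p(k)$.

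The first three lines of the table also hold for ordinary held out testing, where $N\to\infty$ and we draw a test sentence conditioned on being absent from the corpus. In this grammar, all sentences with a given $k$ have the same probability, $\frac23(\frac29)^k$. Their number is the $k$th Catalan number, so the ratio of the probabilities of $k+1$ and $k$ lies between $2/9$ and $8/9$. Conditioning on absence multiplies the probability of $k$ by $(1-\frac23(\frac29)^k)^N$. It follows that $NP(W)$ is bounded above and below in probability. Given $k$, the distribution of $W$ is unchanged, so Proposition 4 applies as before.

## 9 Conclusion

For heavy sources, the DOP model is a consistent parser although almost all of its probability is lost. The very large normalizing constants make substitution expensive, so a new sentence is parsed by making one small change to a training tree. Goodman's algorithm pools these trees constituent by constituent and reaches the best possible constituent accuracy, without being shown the latent annotations. The most probable parse does not pool them, and can be worse on both criteria.

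Our results have limits. They are asymptotic, and they concern sentences whose length is of order $\log N$. For general sources we have analyzed the first encounter, and we have extended this to held out sampling only in the example. We have not determined what happens to new sentences when the source is not heavy, or when the sentence is so long that many fragments are needed. In the latter case, we do not know whether the Maximum Constituents Parse keeps its advantage.
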